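# Multistage probabilistic programming with log-concave distributions: hidden convexity and scenario trees with movable nodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study multistage problems with a joint probabilistic constraint on inequalities that are convex in the decisions and the random data together. The set of feasible policies is in general nonconvex. We prove that, for every log-concave density and any number of stages, minimizing the mean of a convex cost over the served scenarios is equivalent to a convex program. For linear problems driven by independent log-concave factors, this leads to a randomized method whose running time, at fixed accuracy, is quasi-polynomial in all dimensions, including the number of stages. The method relaxes each inequality by a small fraction of its standard deviation and the risk level $\alpha\le 1/2$ by a small fraction of itself, apart from inverse polynomial errors. Under a Slater condition its policy is exactly feasible. For costs in $[0,1]$, the unconditional expected cost exceeds the optimum by essentially at most $\alpha$, and an error below a small constant multiple of $\alpha$ is NP-hard to achieve.

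**Key words.** stochastic programming – dynamic probabilistic constraints – log-concave measures – triangular maps – approximation algorithms

## 1. Introduction

A reservoir, an inventory or a network is operated over many periods, and its reliability is judged by the probability that nothing goes wrong in any of them. The operator can react to what has been observed, so the unknown in such a problem is a policy.

Let $\xi=(\xi_1,\dots,\xi_s)$ be a random vector with distribution $\mu$, whose components are revealed one after another. A decision is a vector $x=(x_0,\dots,x_s)$ in $X=X_0\times\dots\times X_s\subset\mathbb R^n$, where the sets $X_i$ are nonempty, compact and convex. A *policy* is a Borel mapping $x:\mathbb R^s\to X$ in which $x_i$ depends only on $\xi_1,\dots,\xi_i$. Given a continuous convex function $f:X\to\mathbb R$, a closed convex set $G\subset\mathbb R^n\times\mathbb R^s$ and a level $p=1-\alpha\in(0,1)$, we consider the problem

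$$
\begin{aligned}
\min\quad & \mathbb E f(x(\xi))\\
\text{subject to}\quad & \mathbb P\{(x(\xi),\xi)\in G\}\ge p,\\
& x \text{ is a policy.}
\end{aligned}\tag{1}
$$

Some blocks $x_i$ may be absent, so a stage can reveal several components. If only $x_0$ is present we have a here-and-now problem, and if only $x_0$ and $x_s$ are present we have a two-stage problem. The joint convexity of $G$ admits random right hand sides and additive disturbances, but not random technology matrices.

Convexity of the here-and-now problem is classical. Prékopa [13] proved it for log-concave $\mu$, and Borell [3] identified the widest class of densities for which it holds. Ruszczyński [15] posed the problem for general information structures and attacked it through finitely many scenarios, with a binary variable for each scenario and valid inequalities from precedence constrained knapsack polyhedra. His example with normal demands is handled by sampling. Zhang, Küçükyavuz and Goel [19] developed a branch and cut method for multistage scenario trees. Such trees grow exponentially with the number of stages.

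For continuous distributions, Andrieu, Henrion and Römisch [1] use discretized policies, and Guigues and Henrion [5] use projected linear ones. González Grandón, Henrion and Pérez-Aros [4] analyze the constraint in spaces of policies, where it is not convex. Schmid et al. [16] apply dynamic programming on an augmented state space. Two convexity results are closest to ours. Vinod and Oishi [18] show that, for linear systems with independent log-concave disturbances, the maximal probability of success is log-concave in the initial state. No cost is optimized there. Zhang et al. [20] make the uncertainty set of a robust control problem a decision variable, as an affine image of a reference set, and obtain convex inner approximations.

Our starting point is to exchange what is fixed and what is chosen in the model of [15]. Instead of fixing the scenarios and selecting those to be served, we serve all scenarios and choose their locations. This has three consequences.

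1. For every log-concave density, with arbitrary dependence between stages, minimizing the mean cost of the served scenarios is exactly a convex program (Theorem 1). This gives the optimal value of (1) when the cost is a sum of first-stage and last-stage terms. For any cost with values in $[0,1]$ it gives that value within $\alpha$.
2. For linear problems of size $N$ with independent log-concave factors and $\alpha\le 1/2$, the convex program can be solved approximately in $N^{O(\delta^{-1}\log^{5/2}N)}$ steps, whatever the number of stages (Theorem 2). Each inequality is relaxed by $\delta$ standard deviations and the risk by the factor $1+\delta$, apart from errors of order $1/N$. All nondegenerate normal processes are covered.
3. The additive term $\alpha$ is of the right order. Approximating (1) within a small constant multiple of $\alpha$ is NP-hard in the same class of problems, even with small relaxations of the same kind (Theorem 3).

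We know of no earlier exact convex formulation with costs and unrestricted policies. Nor do we know an earlier method for (1) with such guarantees whose running time is subexponential in both the dimension and the horizon. Theorem 2 is a complexity result, and we report no computations.

Section 2 defines the cost of service and section 3 contains the convex formulation. In section 4 we pass to finite trees and smooth them, and section 5 presents the method. Section 6 extends it to some discrete distributions. Section 7 is devoted to the lower bound.

We write $u_{<i}=(u_1,\dots,u_{i-1})$, and similarly $u_{\le i}$. Norms are Euclidean, and $a_+=\max(a,0)$. Except in section 6, $\mu$ has a density $\rho$.

## 2. Plans and the cost of service

We first make the choice of the served scenarios explicit.

**Definition 1.** A *plan of level $p$* is a policy $x$ together with a Borel function $w:\mathbb R^s\to[0,1]$ such that $\mathbb E w(\xi)=p$ and $(x(\xi),\xi)\in G$ almost surely on $\{w>0\}$. Its *served distribution* is the distribution of $(x(\xi),\xi)$ under the probability measure $w\mu/p$. Its *service cost* is $\mathbb E[w(\xi)f(x(\xi))]/p$.

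The function $1-w$ corresponds to the binary variables of [15]. A related "safe-optimal" formulation is treated by state augmentation in [17]. Multiplying $w$ by a constant in $(0,1)$ lowers the level and preserves the service cost.

Let $f^*$ be the infimum in (1), and let $v^*$ be the infimum of the service costs of plans of level $p$.

**Lemma 1.** *Problem (1) is feasible if and only if a plan of level $p$ exists. In that case:*

(i) *If $0\le f\le1$, then $pv^*\le f^*\le pv^*+\alpha$.*

(ii) *If $f(x)=f_0(x_0)+f_s(x_s)$, normalized so that $\min f_s=0$, then $f^*$ equals the optimal service cost for the function $f_0+pf_s$.*

*Proof.* For a policy $x$ let $S=\{\xi:(x(\xi),\xi)\in G\}$. If $\mu(S)\ge p$, then $w=p\mathbf 1_S/\mu(S)$ defines a plan. Conversely, every plan has $\mu(S)\ge\mathbb Ew=p$. Assertion (i) follows from

$$
\mathbb E[wf]\le \mathbb Ef\le\mathbb E[wf]+1-\mathbb Ew. \tag{2}
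$$

In (ii) the service cost is $f_0(x_0)+\mathbb E[wf_s]$, which does not exceed $\mathbb Ef$. For the opposite inequality take any plan. Since $\mu$ has no atoms, we can choose $S'\subset S$ of probability $p$ on which $f_s(x_s(\xi))$ takes its lowest values. Then $\mathbb E[\mathbf 1_{S'}f_s]\le\mathbb E[wf_s]$. Outside $S'$ replace $x_s$ by a minimizer of $f_s$. The new policy is feasible, and its expected cost is at most the service cost. □

Part (ii) covers the form of the objective in the two-stage model and in the network design example of [15].

A small example explains both the difficulty and the remedy. Let $\xi$ be uniform on $(0,1)$, let $X_1=[0,1]$, and require $x_1\ge1$. The policies $\mathbf 1_{(0,p)}$ and $\mathbf 1_{(\alpha,1)}$ are feasible, but their average is not. The two served intervals are the images of $(0,1)$ under $u\mapsto pu$ and $u\mapsto\alpha+pu$. The average of these *maps* has an image of the correct probability $p$.

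## 3. Convex formulation

Let $Q=(0,1)^s$, and let $U$ be uniformly distributed on $Q$. Policies on $Q$ are defined as on $\mathbb R^s$.

**Definition 2.** A Borel mapping $\tau:Q\to\mathbb R^s$ is *triangular* if each $\tau_i$ depends only on $u_{\le i}$ and is nondecreasing in $u_i$.

The derivatives $\partial_i\tau_i$ exist almost everywhere. Such maps were introduced by Rosenblatt [14] and by Knothe [8], who used them to prove inequalities of Brunn–Minkowski type. Averaging maps instead of measures is also the idea behind McCann's displacement convexity [10]. Triangularity matters here because it respects the order in which information arrives.

Consider the problem

$$
\begin{aligned}
\min\quad&\int_Q f(y(u))\,du\\
\text{subject to}\quad&(y(u),\tau(u))\in G&&\text{for almost all }u,\\
&\rho(\tau(u))\prod_{i=1}^s\partial_i\tau_i(u)\ge p&&\text{for almost all }u,\\
&y\text{ is a policy on }Q,\quad\tau\text{ is triangular.}
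\end{aligned}\tag{3}
$$

**Theorem 1.** (i) *For any density $\rho$, the served distributions of plans of level $p$ are exactly the distributions of $(y(U),\tau(U))$ with $(y,\tau)$ feasible for (3). In particular, the optimal value of (3) is $v^*$.*

(ii) *If $\rho^{-1/s}:\mathbb R^s\to(0,\infty]$ is convex, then (3) is a convex problem.*

(iii) *If $\rho$ is log-concave, then the constraints of (3) define a convex set of triples $(y,\tau,\log p)$.*

*Proof.* Let $(x,w)$ be a plan and put $\nu=w\rho/p$. Choose Borel versions $\nu_i(\cdot\mid\xi_{<i})$ of the successive conditional densities of $\nu$. Recursively, let $\tau_i(u)$ be the $u_i$-quantile of $\nu_i(\cdot\mid\tau_{<i}(u))$. Then $\tau$ is triangular and $\tau(U)$ has density $\nu$.

Fix $u_{<i}$, and let $H$ be the corresponding conditional distribution function, so that $H(\tau_i(u))=u_i$. The derivative of $H$ equals the conditional density outside a null set, and $\tau_i(u)$ avoids that set for almost all $u_i$. The chain rule gives $\nu_i(\tau_i\mid\tau_{<i})\,\partial_i\tau_i=1$ almost everywhere. Multiplying over $i$ we obtain

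$$
\nu(\tau(u))\prod_i\partial_i\tau_i(u)=1\quad\text{for almost all }u.
$$

Since $\rho\ge p\nu$, the pair $(x\circ\tau,\tau)$ is feasible for (3), and it has the required distribution.

Conversely, let $(y,\tau)$ be feasible. For a nondecreasing function $\varphi$ and a Borel function $g\ge0$ we have

$$
\int_a^b g(\varphi(t))\varphi'(t)\,dt\le\int_{\varphi(a+)}^{\varphi(b-)}g(t)\,dt, \tag{4}
$$

because the image of the measure $\varphi'(t)dt$ under $\varphi$ gives every interval at most its length. Applying (4) in the variables $u_s,\dots,u_1$ in turn, we get for every Borel set $A$

$$
p\,\mathbb P\{\tau(U)\in A\}\le\int_Q\mathbf 1_A(\tau)\rho(\tau)\prod_i\partial_i\tau_i\,du\le\mu(A).
$$

Thus $\tau(U)$ has distribution $w\mu/p$ for some $w$ with $0\le w\le1$ and $\mathbb Ew=p$.

It remains to recover $u$ from $\xi$ without anticipation. Let $\psi_i(\xi)$ be the length of the interval

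$$
\{t\in(0,1):\tau_i(\psi_{<i}(\xi),t)\le\xi_i\},
$$

replaced by $1/2$ when this length is $0$ or $1$. It is a Borel function of $\xi_{\le i}$. For almost all $u_{<i}$ the function $\tau_i(u_{<i},\cdot)$ has a positive derivative almost everywhere, so it is strictly increasing. By induction on $i$, $\psi(\tau(u))=u$ for almost all $u$. Hence $x=y\circ\psi$ is a policy with $x(\tau(U))=y(U)$ almost surely, and $(x,w)$ is the required plan. This proves (i).

Policies and triangular maps form convex sets, and $\partial_i\tau_i$ is linear in $\tau$. Only the constraint involving $\rho$ needs attention. It can be written as

$$
p^{1/s}\rho(\tau)^{-1/s}\le\Big(\prod_i\partial_i\tau_i\Big)^{1/s},
$$

and the geometric mean is concave. This gives (ii). It can also be written as

$$
-\log\rho(\tau)-\sum_i\log\partial_i\tau_i\le-\log p, \tag{5}
$$

which gives (iii). □

Part (i) concerns distributions, so the mean in the service cost may be replaced by any convex, nondecreasing, law invariant risk measure. Part (ii) includes all log-concave densities and the multivariate Student densities.

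For positive continuous $\rho$, the condition in (ii) is also necessary for convexity for all $G$ and $p$, as in [3]. To see this, take cubes $A$ and $B$ centered at $a$ and $b$, with sides $h\rho(a)^{-1/s}$ and $h\rho(b)^{-1/s}$. Let $x=x_0\in[0,1]$, let $G$ be the convex hull of $\{0\}\times A$ and $\{1\}\times B$, and let $p=\min(\mu(A),\mu(B))$. Convexity implies $\mu((1-t)A+tB)\ge p$, and $h\to0$ yields the convexity inequality for $\rho^{-1/s}$. Passing from one stage to many therefore costs nothing in the class of admissible densities.

## 4. Scenario trees with movable nodes

In this section and the next we assume the following.

**Assumption A.** The components $\xi_i$ are independent and have log-concave densities $\rho_i$, distribution functions $F_i$, mean $0$ and variance $1$. The function $f$ is affine, $0\le f\le1$ on $X$, and

$$
G=\{(x,\xi):\langle a_j,x\rangle+\langle b_j,\xi\rangle\le d_j,\ j=1,\dots,m\}.
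$$

Problem (1) is feasible and $\alpha\le1/2$. An integer $N\ge2$ bounds $n$, $m$, $s$, and the norms of $a_j$, $b_j$, $\nabla f$ and all points of $X$.

The standard deviation of the random term in row $j$ is $\|b_j\|$. A nondegenerate normal vector is brought to this form by its Cholesky factor, which is triangular and so preserves the information structure. The number $N$ will also control absolute errors, and may be enlarged at will. We set

$$
\eta=N^{-30},\qquad M=1/\eta,\qquad K=1+\log(N/\eta),\qquad\ell=-\log(p-\eta)<2.
$$

Let $C_i$ be the set of vectors $(t_0,\dots,t_M,\lambda_1,\dots,\lambda_M)$ such that $-K\le t_0\le\dots\le t_M\le K$ and

$$
F_i(t_h)-F_i(t_{h-1})\ge e^{-\lambda_h}/M,\qquad\lambda_h\le2+s\log M,\qquad h=1,\dots,M. \tag{6}
$$

By Prékopa's theorem [13], the probability of an interval is a log-concave function of its endpoints, so $C_i$ is convex. The first inequality in (6) implies

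$$
\lambda_h\ge-\log M,\qquad\frac1M\sum_{h=1}^M\lambda_h\ge0. \tag{7}
$$

The second bound follows from $\frac1M\sum_he^{-\lambda_h}\le1$ and Jensen's inequality. The first shows that $C_i$ is compact.

Elements $\omega$ of $\Omega=\{1,\dots,M\}^s$ will be called paths. Probabilities and expectations of functions of $\omega$ refer to the uniform distribution on $\Omega$.

**Definition 3.** A *movable tree* is a mapping $z=(y,\theta):\Omega\to Z=X\times C_1\times\dots\times C_s$ in which $y_i$ depends only on $\omega_{\le i}$ and $\theta_i$ depends only on $\omega_{<i}$.

We denote the components of $\theta_i$ by $t_{i,h}$ and $\lambda_{i,h}$, and along a path we put

$$
t_i(\omega)=t_{i,\omega_i}(\omega_{<i}),\qquad\lambda_i(\omega)=\lambda_{i,\omega_i}(\omega_{<i}),\qquad\Delta_i(\omega)=t_i(\omega)-t_{i,\omega_i-1}(\omega_{<i}).
$$

The path represents the box $B(\omega)=\prod_i(t_i(\omega)-\Delta_i(\omega),\,t_i(\omega)]$. On the closure of this box each $\langle b_j,\xi\rangle$ varies by at most $W(\omega)=N\sum_i\Delta_i(\omega)$. The $M$ intervals at a node have total length at most $2K$, so every movable tree satisfies

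$$
\mathbb EW\le2KN^2\eta. \tag{8}
$$

A movable tree defines a policy. Having determined $\omega_{<i}$, we observe $\xi_i$, let $\omega_i$ be the index $h$ with $t_{i,h-1}<\xi_i\le t_{i,h}$, and take the decision $y_i(\omega_{\le i})$. If there is no such index, we use fixed points of $X_i,\dots,X_s$ from then on.

**Lemma 2.** *Let $x$ be the policy of a movable tree, and let $\Omega'$ be a nonempty set of paths on which $\sum_i\lambda_i\le\ell'$. There is a function $w:\mathbb R^s\to[0,1]$, vanishing outside the boxes of these paths, such that*

$$
\mathbb Ew=e^{-\ell'}\mathbb P(\Omega'),\qquad\mathbb E[wf(x)]/\mathbb Ew=\mathbb E[f(y)\mid\Omega'].
$$

*Proof.* The boxes are disjoint, and $x=y(\omega)$ on $B(\omega)$. By independence and (6), $\mu(B(\omega))\ge e^{-\ell'}M^{-s}$ for $\omega\in\Omega'$. On each of these boxes put $w=e^{-\ell'}M^{-s}/\mu(B(\omega))$. □

In the other direction, Theorem 1 shows that movable trees lose almost nothing.

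**Lemma 3.** *There is a movable tree with $\mathbb Ef(y)\le v^*+5\eta$ such that, on every path,*

$$
\sum_i\lambda_i\le\ell,\qquad\langle a_j,y\rangle+\langle b_j,t\rangle\le d_j+W,\quad j=1,\dots,m. \tag{9}
$$

*Proof.* A log-concave random variable with second moment $1$ exceeds $K>1$ in absolute value with probability at most $e^{1-K}$ [9]. Hence $\mu([-K,K]^s)\ge1-\eta$. Take a plan of level $p$ with service cost at most $v^*+\eta$, and set $w=0$ outside this cube. The new plan has level at least $p-\eta$. Its service cost is at most $v^*+5\eta$, because $p/(p-\eta)\le1+4\eta$.

Let $(y,\tau)$ be the corresponding pair from Theorem 1. We may assume that $\tau$ takes all its values in the cube, and we extend $\tau_i$ to $u_i\in\{0,1\}$ by limits. Put $\Lambda_i=-\log(\rho_i(\tau_i)\partial_i\tau_i)$. By (4), $\int e^{-\Lambda_i}du_i\le1$, and by (5), $\sum_i\Lambda_i\le\ell$. The first bound makes the negative parts of the $\Lambda_i$ integrable, and the second then makes their positive parts integrable.

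Let $I_h=((h-1)/M,h/M)$. For almost all $u_{<i}$, inequality (4) and Jensen's inequality give

$$
F_i\big(\tau_i(u_{<i},\tfrac hM)\big)-F_i\big(\tau_i(u_{<i},\tfrac{h-1}M)\big)\ge\int_{I_h}e^{-\Lambda_i}du_i\ge\frac1M\exp\Big(-M\int_{I_h}\Lambda_i\,du_i\Big).
$$

Define $t_{i,h}(\omega_{<i})$ and $\lambda_{i,h}(\omega_{<i})$ as the averages of $\tau_i(u_{<i},h/M)$ and $M\int_{I_h}\Lambda_i\,du_i$ over $u_{<i}\in I_{\omega_1}\times\dots\times I_{\omega_{i-1}}$. The first inequality in (6) defines a closed convex set, so it holds for these averages.

The number $\lambda_i(\omega)$ is the average of $\Lambda_i$ over the cell $I_{\omega_1}\times\dots\times I_{\omega_s}$. Therefore $\sum_i\lambda_i(\omega)\le\ell$. Together with the first bound in (7), this gives the upper bound on $\lambda_h$ in (6).

Finally, let $y(\omega)$ and $\bar\tau(\omega)$ be the averages of $y$ and $\tau$ over the same cell. Then $(y(\omega),\bar\tau(\omega))\in G$, and the mean cost is unchanged. By monotonicity $\bar\tau(\omega)$ lies in the closure of $B(\omega)$, which yields the remaining inequalities in (9). □

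The tree still has exponentially many nodes. To compress it we use the noise operator from the analysis of functions on product spaces [12, Chapter 8]. For $\delta\in(0,1)$ put

$$
\kappa=\frac{\delta}{K\sqrt{2\log(1/\eta)}},\qquad r=1-\kappa,
$$

so that $1/r\le1+\delta$. Let $(Tg)(\omega)$ be the expected value of $g$ after each coordinate of $\omega$ has been, independently with probability $\kappa$, replaced by a uniformly distributed one.

Resampling mixes the probabilities of different boxes, and an error in each of the $s$ factors could destroy the probability of service. The next result shows that the loss is independent of $s$. For a vector $z=(y,\theta)$, not necessarily in $Z$, and a path $\omega$, define

$$
\Psi(z,\omega)=\max_j\big(\langle a_j,y\rangle+\langle b_j,t\rangle-d_j-\delta\|b_j\|\big)_++\Big(\sum_i\lambda_i-\ell/r\Big)_+,
$$

where $t_i=t_{i,\omega_i}$ and $\lambda_i=\lambda_{i,\omega_i}$ are the components selected by $\omega$.

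**Proposition 1.** *Let $z$ be the tree of Lemma 3. Then $z'=Tz$ is a movable tree, $\mathbb Ef(y')\le v^*+5\eta$, and $\mathbb E\Psi(z'(\omega),\omega)\le4KN^3\eta$.*

*Proof.* The operator $T$ takes convex combinations, preserves expectations, and creates no dependence on new coordinates. This gives the first two assertions.

Let $\bar\lambda_i'$ and $\bar t_i'$ be the averages of $\lambda'_{i,h}$ and $t'_{i,h}$ over $h=1,\dots,M$. Distinguishing whether the coordinate $\omega_i$ is kept or resampled, we obtain for the path quantities

$$
T\lambda_i=r\lambda_i'+\kappa\bar\lambda_i',\qquad Tt_i=rt_i'+\kappa\bar t_i'.
$$

By (7), $\bar\lambda'_i\ge0$. Hence, on every path,

$$
r\sum_i\lambda_i'\le T\sum_i\lambda_i\le\ell,
$$

and the second term of $\Psi$ vanishes.

Next, $t'=Tt+\kappa D$, where $D_i=t_i'-\bar t_i'$. Applying $T$ to (9) we get

$$
\langle a_j,y'\rangle+\langle b_j,t'\rangle\le d_j+TW+\kappa\langle b_j,D\rangle.
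$$

Given $\omega_{<i}$, the variable $D_i$ has mean zero and lies in an interval of length $2K$. The martingale form of Hoeffding's inequality [7] yields

$$
\mathbb P\{\kappa\langle b_j,D\rangle>\delta\|b_j\|\}\le\exp\Big(-\frac{\delta^2}{2\kappa^2K^2}\Big)=\eta .
$$

Always $|\kappa\langle b_j,D\rangle|\le2KN^2$. Using (8), we conclude that $\mathbb E\Psi\le2KN^2\eta+2KN^2m\eta\le4KN^3\eta$. □

## 5. Approximation method for probabilistic constraints

Choose an orthonormal basis $\chi_0=1,\chi_1,\dots,\chi_{M-1}$ of the functions on $\{1,\dots,M\}$ with the uniform distribution. The products $\prod_i\chi_{q_i}(\omega_i)$ form an orthonormal basis on $\Omega$. The *degree* of a product is the number of nonzero indices $q_i$. A product of degree $k$ is an eigenfunction of $T$ with eigenvalue $r^k$.

We shall represent the whole tree by functions of low degree. For ordinary recourse problems, polynomial decision rules were proposed in [2]. Here the node locations and their probabilities are represented in this way too, and the resulting policy is not a polynomial in $\xi$.

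Let $R=N+s(2M+1)(K+2+s\log M)$, which bounds the norm of every point of $Z$. Put

$$
L=64N^2,\qquad k=\lceil\kappa^{-1}\log(8LNR/\eta)\rceil=O(\delta^{-1}\log^{5/2}N).
$$

Let $\mathcal Z$ be the set of vector functions $z=(y,\theta)$ on $\Omega$ that have degree at most $k$, obey the dependence restrictions of Definition 3, and satisfy $\mathbb E\|z\|^2\le R^2$. Their values need not lie in $Z$. In terms of coefficients, $\mathcal Z$ is a Euclidean ball of dimension $N^{O(k)}$. Define

$$
\phi(z,\omega)=f(y)+L\Psi(z,\omega)+4LN\operatorname{dist}(z,Z),\qquad\Phi(z)=\mathbb E\phi(z(\omega),\omega).
$$

The method is as follows.

**Step 0.** Set $\Gamma=8LN(sM+1)^{k/2}$ and $J=\lceil(R\Gamma/\eta^2)^2\rceil$.

**Step 1.** Starting from $0$, make $J$ iterations of the projected stochastic subgradient method for $\min_{\mathcal Z}\Phi$. Use one random path per iteration and the stepsize $R/(\Gamma\sqrt J)$. Let $\hat z$ be the average of the iterates.

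**Step 2.** Return the policy of the movable tree $\tilde z(\omega)=\Pi_Z\hat z(\omega)$, where $\Pi_Z$ is the projection on $Z$.

Since $Z$ is a product, the projection acts on each block separately, and $\tilde z$ is indeed a movable tree. Its nodes are computed only when they are visited.

We count an operation on real numbers, a random draw, and a projection on one of the sets $X_i$ or $C_i$ as one step. A projection on $C_i$ is a deterministic convex problem in $2M+1$ variables, involving only the univariate function $F_i$.

**Theorem 2.** *Let Assumption A hold and let $\delta\in(0,1)$. The method, and each execution of the policy $x$ that it returns, take $N^{O(\delta^{-1}\log^{5/2}N)}$ steps. With probability at least $1-1/N$, the policy $x$ belongs to a plan for the inequalities*

$$
\langle a_j,x\rangle+\langle b_j,\xi\rangle\le d_j+\delta\|b_j\|+1/N,\qquad j=1,\dots,m, \tag{10}
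$$

*whose level is at least $1-(1+\delta)\alpha-1/N$ and whose service cost is at most $v^*+1/N$. In that event also*

$$
\mathbb Ef(x(\xi))\le f^*+(1+\delta)\alpha+2/N. \tag{11}
$$

*Proof.* For fixed $\omega$, the function $f+L\Psi$ is convex and $4LN$-Lipschitz in $z$. Therefore $\phi$ is convex and $8LN$-Lipschitz, and $\phi(\Pi_Zz,\omega)\le\phi(z,\omega)$.

Let $z'=Tz$ be as in Proposition 1, and let $z''$ be its part of degree at most $k$. By orthogonality, $z''\in\mathcal Z$ and $\mathbb E\|z'-z''\|^2\le r^{2k}R^2$. The choice of $k$ gives

$$
\min_{\mathcal Z}\Phi\le\Phi(z')+\eta\le v^*+6\eta+4LKN^3\eta.
$$

There are at most $(sM+1)^k$ basis functions of degree at most $k$, each with second moment $1$. The stochastic subgradients with respect to the coefficients thus have second moment at most $\Gamma^2$. The standard estimate for Step 1 [11] says that the expected value of $\Phi(\hat z)-\min_{\mathcal Z}\Phi$ is at most $R\Gamma/\sqrt J\le\eta^2$. With probability at least $1-\eta$ this difference is at most $\eta$. In that event

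$$
\mathbb Ef(\tilde y)+L\,\mathbb E\Psi(\tilde z(\omega),\omega)\le\Phi(\hat z)\le v^*+7\eta+4LKN^3\eta\le v^*+\frac1{8N}. \tag{12}
$$

In particular, $\mathbb E\Psi\le2/L$.

Let $\Omega'$ be the set of paths of $\tilde z$ on which $\Psi\le1/(4N)$ and $W\le1/(2N)$. By Markov's inequality and (8),

$$
1-\mathbb P(\Omega')\le\frac{8N}L+4KN^3\eta\le\frac1{4N}.
$$

Inequalities (10) hold throughout the box of every path in $\Omega'$. We apply Lemma 2 with $\ell'=\ell/r+1/(4N)$. The resulting plan has a level $\hat p\le p$, and Bernoulli's inequality gives

$$
\hat p\ge(p-\eta)^{1/r}\Big(1-\frac1{4N}\Big)^2\ge1-\frac{\alpha+\eta}r-\frac1{2N}\ge1-(1+\delta)\alpha-\frac1N.
$$

By (12), its service cost is at most $(v^*+\frac1{8N})/(1-\frac1{4N})\le v^*+1/N$. Inequality (11) follows from (2) and $\hat pv^*\le pv^*\le f^*$.

Finally, $J$, the work per iteration, and the work per visited node are all $N^{O(k)}$. □

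The joint convexity in Theorem 1(iii) allows us to remove both relaxations when the problem is strictly feasible.

**Corollary 1.** *In addition to Assumption A, suppose that for a given $\gamma\in(0,1)$ some policy satisfies all inequalities*

$$
\langle a_j,x\rangle+\langle b_j,\xi\rangle\le d_j-\gamma(\|b_j\|+1/N)
$$

*with probability at least $1-(1-\gamma)\alpha$. For $\varepsilon\in(0,1)$ let $N_1=\lceil4N/(\alpha\gamma\varepsilon)\rceil$. In $N_1^{O((\gamma\varepsilon)^{-1}\log^{5/2}N_1)}$ steps one can find, with probability at least $1-1/N_1$, a policy that is feasible for (1) and belongs to a plan of level $p$ with service cost at most $v^*+2\varepsilon$. Its expected cost is at most $f^*+\alpha+2\varepsilon$, and at most $f^*+2\varepsilon$ if $f$ depends only on $x_0$.*

*Proof.* Represent a nearly optimal plan and a strictly feasible plan as in (3), and combine the two pairs with weights $1-\varepsilon$ and $\varepsilon$. By Theorem 1 this gives a plan for the right hand sides $d_j-\varepsilon\gamma(\|b_j\|+1/N)$, of level

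$$
p^{1-\varepsilon}(p+\gamma\alpha)^\varepsilon\ge p+\varepsilon\gamma\alpha/2.
$$

Hence the problem with these right hand sides and with risk $\alpha(1-\varepsilon\gamma/2)$ has optimal service cost at most $v^*+\varepsilon$.

Apply Theorem 2 to it, with $N_1$ and $\delta=\varepsilon\gamma/4$. Then (10) implies the original inequalities, and the risk is at most

$$
\alpha(1-\varepsilon\gamma/2)(1+\varepsilon\gamma/4)+1/N_1\le\alpha.
$$

Scale $w$ down to level $p$ and use (2) and Lemma 1. □

## 6. Discrete distributions

We now return to the setting of [15], but with implicitly given scenarios. An integer random variable is log-concave if its support is an interval and its probabilities satisfy $\pi_h^2\ge\pi_{h-1}\pi_{h+1}$. Poisson and binomial variables are examples. With $s$ independent factors of this kind, a scenario formulation has at least exponentially many binary variables. When the variances are not too small, none are needed.

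For such a variable $\xi_i$, let $\zeta_i$ have the density proportional to the function that interpolates the $\pi_h$ log-linearly between consecutive points of the support. This density is log-concave.

**Proposition 2.** *Let $f$ and $G$ be as in Assumption A, let (1) be feasible, and let $\alpha\le1/4$ and $\delta\in(0,1)$. Let $N\ge4$ bound the data after the $\zeta_i$ are standardized. Suppose that the $\xi_i$ are independent log-concave integer variables with standard deviations*

$$
\sigma_i\ge\delta^{-1}\sqrt{2\log(2N^2)}.
$$

*Denote by $\varsigma_j$ the standard deviation of $\langle b_j,\xi\rangle$. With the running time and success probability of Theorem 2, one can find a randomized policy that satisfies all rows within $4\delta\varsigma_j+1/N$ with probability at least $1-(1+\delta)\alpha-4/N$. Its expected cost is at most $f^*+(1+\delta)\alpha+6/N$.*

*Proof.* Before normalization, the mass of $\zeta_i$ on $(h,h+1)$ is $m_h=\int_0^1\pi_h^{1-t}\pi_{h+1}^t\,dt$. By log-concavity, $m_h/\pi_h$ is nonincreasing and $m_{h-1}/\pi_h$ is nondecreasing in $h$. Thus $\xi_i$ lies between $\lfloor\zeta_i\rfloor$ and $\lceil\zeta_i\rceil$ in the likelihood ratio order, and hence in the stochastic order.

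Couple the two variables by their quantiles, independently for each $i$. Then $\xi_i$ is a function of $\zeta_i$, and $|\xi_i-\zeta_i|\le1$. Shift $\zeta_i$ so that the means agree. Its standard deviation is at most $\sigma_i+1\le2\sigma_i$. By Hoeffding's inequality and the bound on $\sigma_i$, outside an event of probability $1/N$ we have

$$
|\langle b_j,\xi-\zeta\rangle|\le\delta\varsigma_j,\qquad j=1,\dots,m. \tag{13}
$$

Every policy for $\xi$ is also a policy for $\zeta$. Discarding the exceptional event, we see that the problem for $\zeta$, with right hand sides $d_j+\delta\varsigma_j$ and risk $\alpha+1/N$, has optimal service cost at most $v^*+2/N$.

Apply Theorem 2 to that problem. The resulting plan has service cost at most $v^*+3/N$, and its level lies between $1-(1+\delta)\alpha-3/N$ and $p$. To execute the policy, draw $\zeta_i$ from its conditional distribution when $\xi_i$ is observed. A second use of (13) gives the assertion on the rows. The cost bound follows from (2) and $pv^*\le f^*$, neither of which requires a density. □

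## 7. The cost of abandoned scenarios

By Lemma 1, problem (1) differs from a convex problem only through the cost incurred in scenarios that are not served. We show that this difference makes (1) hard as soon as one costly decision is taken between two observations.

We use Håstad's theorem [6] in the following form. For formulas with exactly three literals per clause, it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least one tenth of the clauses.

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. Fix a rational $\alpha\in(0,1/2]$. Given a number $\beta$ and a problem (1) that satisfies Assumption A after standardization of its factors, it is NP-hard to distinguish between these cases:*

(a) *$f^*\le\beta$;*

(b) *every policy that satisfies all rows within $c\alpha(\|b_j\|+1)$ with probability at least $1-\alpha-c\alpha$ has expected cost greater than $\beta+c\alpha$.*

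*This holds with two decision epochs, each followed by an observation, and with $N$ polynomial in the length of the input.*

*Proof.* Take a formula with $q$ occurrences of literals. The first decision assigns a value in $[0,1]$ to each Boolean variable. Let $l_j\in[0,1]$ be the resulting value of the $j$th literal.

Next we observe independent variables $\zeta_1,\dots,\zeta_q$ with density proportional to $e^t$ on $[0,H]$. Here $H$ is the least integer for which $\vartheta=q/(e^H-1)$ does not exceed $\vartheta_0=10^{-5}\alpha$. Thus $\vartheta_0/4\le\vartheta\le\vartheta_0$, and

$$
\mathbb P\{\zeta_j\le t\}=\vartheta(e^t-1)/q,\qquad 0\le t\le H.
$$

We then choose $(u,g)\in[0,1]^2$ and pay $f=g$. Finally we observe independent variables $\xi',\xi''$, uniform on $[-1,1]$. The rows are

$$
\begin{aligned}
&\textstyle\sum_{j\in C}l_j\ge1&&\text{for each clause }C,\\
&g\ge\tfrac34u,\qquad g\ge\tfrac34u+\tfrac14\big(\pm(l_j-u)-\zeta_j\big),&&j=1,\dots,q,\\
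&\xi'\le u,\qquad\xi''\le u.
\end{aligned}
$$

All factors are log-concave, and the random term of each row has standard deviation at most $1$. The choice $l_j=1/2$, $u=g=1$ is always feasible.

The second group of rows says that $g\ge\frac34u+\frac14e$, where $e=\max_j(|l_j-u|-\zeta_j)_+$. The third group holds with probability

$$
\tfrac14(1+u)^2=\tfrac14+\tfrac34u-\tfrac14u(1-u).
$$

For any policy define the loss $Y=g+\frac14-\mathbb P\{\text{success}\mid\zeta\}$, so that

$$
\mathbb Eg=\mathbb P\{\text{success}\}-\tfrac14+\mathbb EY. \tag{14}
$$

Put $\beta=\frac34-\alpha+\vartheta_0^2/2$ and $c=10^{-12}$.

Suppose that the formula is satisfiable, and use a satisfying assignment as the first decision. Call $j$ active if $\zeta_j<1$, which has probability at most $2\vartheta/q$. We choose the second decision as follows.

- If exactly one $j$ is active, take $u=l_j$ and $g=\frac34u$. Then $Y=0$.
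- If none is active, take $u\in\{0,1\}$ and $g=\frac34u$. Again $Y=0$.
- If two or more are active, take $u=g=1$. Then $Y=\frac14$, and this case has probability at most $2\vartheta^2$.

The probability of failure is $\frac34\mathbb P\{u=0\}$. The first case has probability at most $2\vartheta\le4\alpha/3$, and the second has probability at least $1-2\vartheta\ge4\alpha/3$. We can therefore choose $u$ in the second case, as a function of $\zeta$, so that the failure probability is exactly $\alpha$. By (14), case (a) holds.

Suppose now that every assignment violates a tenth of the clauses. Consider a policy as in (b), and let success mean that all rows hold within $\iota=2c\alpha$. Success has positive probability, so each clause has $\sum_{j\in C}l_j\ge1-\iota$. Round the first decision to the nearest assignment. In every violated clause all literals have $l_j\le1/2$, and one of them has $l_j\ge1/4$. Hence at least $q/30$ indices satisfy $l_j\in[1/4,1/2]$.

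Let $A$ be the event that $\zeta_j\le1/16$ for one of these indices. Then

$$
\mathbb P(A)\ge1-e^{-\vartheta/480}\ge\vartheta/1000.
$$

On $A$, either $u\in[1/8,7/8]$ and $u(1-u)\ge1/16$, or $|l_j-u|\ge1/8$ and $e\ge1/16$.

If some row of the second group is violated by more than $\iota$, then $Y\ge1/4$. Otherwise $g\ge\frac34u+\frac14e-\iota$, and the conditional probability of success is at most $\frac14(1+u)^2+2\iota$. It follows that

$$
Y\ge\tfrac14\big(u(1-u)+e\big)-3\iota.
$$

In all cases $Y\ge\mathbf 1_A/64-3\iota$. By (14),

$$
\mathbb Eg\ge\tfrac34-\alpha+\frac{\vartheta_0}{256000}-7c\alpha>\beta+c\alpha,
$$

where we have used $\vartheta_0^2/2\le\vartheta_0/400000$. This is case (b). □

The cost and the reliability of a given policy can be estimated by simulation. Consequently, unless NP has randomized quasi-polynomial algorithms, no method with the running time and the tolerances of Theorem 2 can replace the term $(1+\delta)\alpha$ in (11) by a sufficiently small constant multiple of $\alpha$. We do not know whether the running time can be made polynomial for fixed $\delta$, or whether Theorem 2 extends to all the dependent distributions covered by Theorem 1.
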